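# Additive Stochastic Continuum-Armed Bandits: A Short Proof of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic continuum-armed bandits on $[0,1]^d$ whose mean reward is a sum of $s$ univariate $\beta$-Hölder functions. Cai and Pu (2022) proved that the minimax regret over $T$ rounds is $s\cdot T^{\frac{\beta+1}{2\beta+1}}$, up to a factor $\ln^3T$ and uniformly in $d$, when $s<T^{\beta(\beta+1)/(4\beta+1)^2}$. We give a short, self-contained proof. Local polynomial regression is replaced by interpolation at Fekete points of the surviving arms. Only sample means then have to be controlled, and the shape of the surviving set plays no role.

The same proof lowers the logarithmic factor to $\ln^2T$ and allows $s\le T^a$ for every $a<\min(2\beta,\beta+1)/(2\beta+1)$. For $\beta\ge1$ this exponent cannot be increased.

*Key words and phrases.* Additive model, bandits, elimination, Fekete points, minimax regret.

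## 1. Introduction

In the bandit problem of Robbins (1952), a decision maker learns about an action only by taking it. When the actions fill a $d$-dimensional cube, smoothness of the reward gives rates that deteriorate quickly with $d$. Cai and Pu (2022) showed that an additive structure removes the dependence on $d$ altogether. The purpose of this paper is to give an elementary proof of their theorem.

### 1.1. Stochastic continuum-armed bandits (SCAB)

In round $t=1,\dots,T$, an algorithm $\mathcal A$ selects an arm $X_t\in[0,1]^d$ using past observations and its own randomization. It receives a reward $Y_t$ whose law, given the past and $X_t$, is $\mathbb P_{X_t}$. The family $\mathbb P=\{\mathbb P_x\}$ is unknown. Writing $f(x)$ for the mean of $\mathbb P_x$, the regret is

$$R_T(\mathcal A;\mathbb P)=\mathbb E\sum_{t=1}^T\big[\max f-f(X_t)\big].$$

### 1.2. Main results and our contribution

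The main result of Cai and Pu (2022) is the minimax rate given by their Theorems 1 and 2. We prove both bounds under their assumptions, for every $\beta>0$. Their upper bound is stated for a particular procedure, and we attain it with a simpler one. Like theirs, it does not know the sparsity, the Hölder constant or the noise level.

We keep their overall plan: work in epochs, randomize the coordinates independently, eliminate in each coordinate separately, and let $\ln T$ dominate the unknown constants. The simplification comes from the choice of sampling points. *Every* finite subset of an interval contains at most $\lceil\beta\rceil$ points from which polynomial interpolation is stable on that subset. Sampling only these points, with a schedule that gives all epochs the same regret budget, has the following effect.

| In Cai and Pu (2022) | In this paper |
|---|---|
| A uniform error bound for local polynomial regression with random design (their Proposition 1) | A deterministic interpolation inequality and a tail bound for a sample mean |
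| A proof that feasible regions are unions of intervals of positive total length (their Lemma 1), a procedure that recuts them, and a bound on the number of pieces | Not needed, since feasible regions are arbitrary finite sets |
| A special first epoch, a count of the rounds (their Lemma 2) and a final phase | One rule for all epochs, stopped at round $T$ |

The upper bound uses only Taylor's theorem, Lagrange's formula, Hoeffding's lemma and Chernoff's bound. It also covers part of the range of $s$ that Cai and Pu left open. For $\beta=1$, for example, the limiting sparsity exponent rises from $2/25$ to $2/3$.

### 1.3. Related literature

Kleinberg (2004) obtained nearly tight bounds for $d=1$ and $\beta\le1$. Liu, Wang and Singh (2021) treated higher smoothness by running a misspecified linear bandit algorithm in each cell of a partition. Chang et al. (2025) took a related approach to pairwise comparisons. These works do not use additivity, and we know of no proof of the sparse additive rate other than that of Cai and Pu.

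The ingredients of our proof are known. Elimination algorithms are analyzed by Even-Dar, Mannor and Mansour (2006). Zimmert and Seldin (2018) run them in parallel on the factors of a finite product. The interpolation nodes are those of Fekete (1923), and the bound on their Lagrange polynomials is classical. In bandit theory, the same determinant argument produces the barycentric spanners of Awerbuch and Kleinberg (2008).

The closest method is phased elimination with an optimal design on the surviving arms (Lattimore, Szepesvári and Weisz (2020)). Takemori and Sato (2021) combine it with interpolation bases for kernel bandits. In the general bound for that method, the approximation error is multiplied by the square root of the total number of features. We choose a design separately in each cell and each coordinate, so the multiplier depends only on $\beta$.

Our lower bound is the averaging argument of Auer et al. (2002), applied coordinatewise as in Cai and Pu (2022). It involves no new idea and is included for completeness.

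### 1.4. Notation and definitions

The $j$th coordinate of $x$ is $x^{(j)}$. Throughout,

$$m=\lceil\beta\rceil,\qquad \rho=T^{\frac{\beta+1}{2\beta+1}},\qquad \kappa=\frac{\min(2\beta,\beta+1)}{2\beta+1}.$$

**Definition 1.** The class $\mathcal H(\beta,L)$ consists of the functions $g\in C^{m-1}[0,1]$ that satisfy

$$|g^{(m-1)}(x)-g^{(m-1)}(y)|\le L|x-y|^{\beta-m+1}\quad\text{for all }x,y\in[0,1]$$

and, if $\beta\ge1$, are also $L$-Lipschitz.

This class is invariant under adding constants, and its members satisfy

$$|g(x)-g(y)|\le L|x-y|^{\min(\beta,1)}\le L.\tag{1}$$

### 1.5. Organization

Section 2 presents the lower bound, the algorithm and the upper bound. Section 3 discusses their scope. All proofs are in Section 4.

## 2. Minimax optimal rates for the regret

The three assumptions are those of Cai and Pu (2022).

**Assumption 1.** The mean reward is $f(x)=\sum_{j=1}^df_j(x^{(j)})$, and the set $J=\{j:f_j\not\equiv0\}$ has $s$ elements, where $1\le s\le d$.

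**Assumption 2.** Each $f_j$ lies in $\mathcal H(\beta,L)$, where $\beta,L>0$.

**Assumption 3.** There are constants $u_1>1$ and $u_2>0$ such that $\mathbb P_x(|Y-f(x)|\ge y)\le u_1e^{-u_2y^2}$ for all $x\in[0,1]^d$ and $y>0$.

Let $\mathcal P=\mathcal P(s,d,\beta,L,u_1,u_2)$ be the set of instances satisfying these assumptions.

### 2.1. Minimax lower bound

**Theorem 1.** *There is a constant $c>0$, depending only on $\beta,L,u_2$, such that for all $T\ge1$ and $1\le s\le d$,*

$$\inf_{\mathcal A}\sup_{\mathbb P\in\mathcal P}R_T(\mathcal A;\mathbb P)\ge c\cdot s\cdot T^{\frac{\beta+1}{2\beta+1}}.$$

### 2.2. Algorithm

#### 2.2.1. Interpolation at Fekete points

Let $A\subset[0,1]$ be finite and nonempty. Its *Fekete points* form the subset $Z\subset A$ of size $\min(m,|A|)$ that maximizes

$$V(Z)=\prod_{z,z'\in Z,\ z<z'}(z'-z).$$

Ties are broken lexicographically, and empty products equal one.

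**Lemma 1.** *Let $A$ lie in an interval of length $h$ and let $Z$ be its Fekete points. For every $g\in\mathcal H(\beta,L)$ and every polynomial $Q$ of degree less than $m$,*

$$\max_A|Q-g|\le m\max_Z|Q-g|+(m+1)Lh^\beta.$$

#### 2.2.2. Our algorithm

The algorithm keeps a finite feasible region $G_{i,j}$ for each epoch $i$ and coordinate $j$. All regions start from the grid

$$G=\Big\{0,\frac1M,\dots,\frac{M-1}M\Big\},\qquad M=\big\lceil T^{1/\min(\beta,1)}\big\rceil.$$

Epoch $i$ divides $[0,1)$ into $2^i$ equal half-open cells. Its tolerance and its length are

$$\epsilon_i=2^{-\beta i}\ln T,\qquad n_i=\lceil2^{\beta i}\rho\rceil.$$

**Algorithm 1:** $\mathcal A^F(T,\beta)$.

Set $G_{0,j}=G$ for $j=1,\dots,d$. For $i=0,1,2,\dots$, perform the following steps, stopping as soon as $T$ arms have been pulled.

1. **Selecting step.** For each $j$ and each cell $I$ that meets $G_{i,j}$, take the Fekete points of $G_{i,j}\cap I$. Let $Z_{i,j}$ be their union over the cells, so that $|Z_{i,j}|\le m2^i$.
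2. **Pulling step.** Pull $n_i$ arms drawn independently and uniformly from $Z_{i,1}\times\dots\times Z_{i,d}$.
3. **Fitting step.** For each $j$ and $z\in Z_{i,j}$, let $\hat f_{i,j}(z)$ be the average reward over the rounds of this epoch with $X_t^{(j)}=z$, or zero if there are none. Extend $\hat f_{i,j}$ to $G_{i,j}$ by Lagrange interpolation in each cell.
4. **Eliminating step.** For each $j$, set
$$G_{i+1,j}=\Big\{x\in G_{i,j}:\ \hat f_{i,j}(x)\ge\max_{G_{i,j}}\hat f_{i,j}-\frac{\epsilon_{i+1}}2\Big\}.$$

A maximizer of $\hat f_{i,j}$ always survives, so no feasible region is empty.

### 2.3. Minimax upper bound

**Theorem 2.** *Let $0\le a<\kappa$. There is a constant $C$, depending only on $a,\beta,L,u_1,u_2$, such that for all $T\ge2$, $1\le s\le T^a$, $d\ge s$ and $\mathbb P\in\mathcal P$,*

$$R_T(\mathcal A^F;\mathbb P)\le C\cdot s\cdot\ln^2(T)\cdot T^{\frac{\beta+1}{2\beta+1}}.$$

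Since

$$\frac{\beta(\beta+1)}{(4\beta+1)^2}<\frac{\beta}{2\beta+1}<\kappa,$$

we may take $a=\beta(\beta+1)/(4\beta+1)^2$. This gives the upper bound of Cai and Pu on their whole range of $s$, with a constant depending only on $\beta,L,u_1,u_2$.

## 3. Discussion

Theorems 1 and 2 determine the minimax regret up to a factor $\ln^2T$. The next proposition, which neither theorem uses, shows that some condition on $s$ is necessary.

**Proposition 1.** *There is a constant $c>0$, depending only on $L$ and $u_2$, such that for all $T\ge1$ and $1\le s\le d$,*

$$\inf_{\mathcal A}\sup_{\mathbb P\in\mathcal P}R_T(\mathcal A;\mathbb P)\ge c\cdot s\cdot\min\Big\{T,\frac{s}{\ln(2s)}\Big\}.$$

If $s\ge T^a$ with $a>(\beta+1)/(2\beta+1)$, this bound exceeds $s\rho$ by a power of $T$. Hence the exponent $\kappa$ is best possible for $\beta\ge1$. We do not prove that it is best possible for $\beta<1$.

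The constant in Theorem 2 is not optimized. It is large because $\ln T$ must dominate quantities that the algorithm does not know. The further results of Cai and Pu, on adaptation to $\beta$ and on superlevel sets, are not treated here.

## 4. Proofs

### 4.1. Proof of Lemma 1

If $|A|\le m$, then $Z=A$ and there is nothing to prove. Otherwise $|Z|=m$. For $z\in Z$, let

$$\ell_z(x)=\prod_{z'\in Z\setminus\{z\}}\frac{x-z'}{z-z'}.$$

On $Z$ this polynomial takes only the values $0$ and $1$. For $x\in A\setminus Z$, the maximality of $V(Z)$ gives

$$|\ell_z(x)|=\frac{V\big((Z\setminus\{z\})\cup\{x\}\big)}{V(Z)}\le1.$$

Let $p$ be the Taylor polynomial of $g$ of order $m-1$ at a point of $A$. By Taylor's theorem, $|g-p|\le Lh^\beta$ on $A$. Lagrange's formula applied to $Q-p$ gives

$$Q-g=\sum_{z\in Z}\big[(Q-g)(z)+(g-p)(z)\big]\ell_z+(p-g).$$

The triangle inequality completes the proof. ∎

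### 4.2. Proof of Theorem 2

We use Assumption 3 in its standard moment generating form. With $\sigma^2=4u_1/u_2$, the noise $\xi=Y-f(x)$ at any arm satisfies

$$\mathbb Ee^{\lambda\xi}\le\mathbb E\cosh(2\lambda\xi)\le e^{\lambda^2\sigma^2/2},\qquad\lambda\in\mathbb R.\tag{2}$$

The first inequality is symmetrization. The second holds term by term, because $\mathbb E\xi^{2r}\le u_1r!\,u_2^{-r}$ and $(2r)!\ge2^r(r!)^2$. We also use Hoeffding's (1963) lemma: a centered variable $U$ with values in an interval of length $\epsilon$ satisfies $\mathbb Ee^{\lambda U}\le e^{\lambda^2\epsilon^2/8}$.

By (1), the regret is at most $sLT$. We may therefore assume that $T$ exceeds a constant depending only on $a,\beta,L,u_1,u_2$. In particular, we assume

$$\ln T\ge2^{\beta+3}(m+1)L\qquad\text{and}\qquad s\ln^2T\le T^\kappa.\tag{3}$$

Let $K$ be the epoch containing round $T$, which is not random. If $i<K$, then $2^{\beta i}\rho\le T$, that is, $2^i\le T^{1/(2\beta+1)}$. It follows that $2^K\le2T$ and

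$$\frac{n_i}{2^i}\ge2^{(\beta-1)i}\rho\ge\max\{4^{\beta i},T^\kappa\}\qquad\text{for }i<K.\tag{4}$$

The first bound in the maximum uses $\rho\ge2^{(\beta+1)i}$. The second uses $2^i\ge1$ when $\beta\ge1$, and $2^i\le T^{1/(2\beta+1)}$ when $\beta<1$.

For $j\in J$, fix a maximizer $x_j^*$ of $f_j$ over $G$. For $i\le K$, let $E_i$ be the event that, for every $j\in J$,

$$x_j^*\in G_{i,j}\qquad\text{and}\qquad f_j(x_j^*)-f_j(x)\le\epsilon_i\ \text{ for all }x\in G_{i,j}.$$

By (1) and (3), $E_0$ holds. The first two steps show that $E_i$ implies $E_{i+1}$ with high probability. In both, we fix $i<K$ and condition on a history before epoch $i$ for which $E_i$ holds.

**First step: the error at the nodes.** Fix $j\in J$. For a round $t$ of epoch $i$, put

$$\mu_j=\sum_{l\in J\setminus\{j\}}\mathbb Ef_l(X_t^{(l)}),$$

which does not depend on $t$. Then $Y_t=f_j(X_t^{(j)})+\mu_j+W_t$, where

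$$W_t=\big[Y_t-f(X_t)\big]+\sum_{l\in J\setminus\{j\}}\big[f_l(X_t^{(l)})-\mathbb Ef_l(X_t^{(l)})\big].$$

Condition on the $j$th coordinates of all arms in the epoch. The $W_t$ remain independent. The terms of the last sum are independent and centered, and by $E_i$ each takes values in an interval of length $\epsilon_i$. Apply (2) given $X_t$, and then Hoeffding's lemma to each of these terms. This bounds the conditional moment generating function of $W_t$ by $e^{\lambda^2\nu/2}$, where

$$\nu=\sigma^2+s\epsilon_i^2=\frac{\epsilon_i^2}{\ln^2T}\big(\sigma^24^{\beta i}+s\ln^2T\big)\le\frac{(\sigma^2+1)\,\epsilon_i^2\,n_i}{2^i\ln^2T}.\tag{5}$$

The inequality follows from (3) and (4).

Put $\delta=\epsilon_{i+1}/(8m)$ and $b=\delta^2/(2\nu)$. Then $b\le1$, because $\nu\ge\epsilon_i^2$. Fix $z\in Z_{i,j}$ and let $N$ count the rounds of the epoch with $X_t^{(j)}=z$. By Chernoff's bound, the inequality

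$$|\hat f_{i,j}(z)-f_j(z)-\mu_j|\le\delta\tag{6}$$

fails with conditional probability at most $2e^{-bN}$. This is trivially true when $N=0$ as well.

Now average over the $j$th coordinates. The count $N$ is binomial with $n_i$ trials and success probability $\pi\ge1/(m2^i)$. Using $1-e^{-b}\ge b/2$ and then (5), we find that (6) fails with probability at most

$$2\big(1-\pi(1-e^{-b})\big)^{n_i}\le2\exp\Big(-\frac{n_i\delta^2}{4m2^i\nu}\Big)\le2e^{-c_1\ln^2T},\tag{7}$$

where $1/c_1=256\cdot4^\beta m^3(\sigma^2+1)$.

**Second step: elimination.** Suppose that (6) holds for all $j\in J$ and $z\in Z_{i,j}$. Apply Lemma 1 in each cell with $g=f_j+\mu_j$. By (3),

$$\max_{G_{i,j}}|\hat f_{i,j}-f_j-\mu_j|\le m\delta+(m+1)L2^{-\beta i}\le\frac{\epsilon_{i+1}}4.$$

The shift $\mu_j$ cancels in differences. Thus, for $x,x'\in G_{i,j}$, the difference $\hat f_{i,j}(x')-\hat f_{i,j}(x)$ is within $\epsilon_{i+1}/2$ of $f_j(x')-f_j(x)$.

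Taking $x=x_j^*$ shows that $x_j^*$ survives. Taking $x'=x_j^*$ shows that every survivor $x$ satisfies

$$f_j(x_j^*)-f_j(x)\le\hat f_{i,j}(x_j^*)-\hat f_{i,j}(x)+\frac{\epsilon_{i+1}}2\le\epsilon_{i+1}.$$

Hence $E_{i+1}$ holds.

**Third step: the regret.** Epoch $i$ has at most $sm2^i$ pairs $(j,z)$ with $j\in J$. By (7), together with $s\le T$ and $2^K\le2T$, the probability that one of $E_0,\dots,E_K$ fails is at most

$$\sum_{i<K}2sm2^ie^{-c_1\ln^2T}\le4mT^2e^{-c_1\ln^2T}\le\frac1T$$

for large $T$. This event contributes at most $sL$ to the regret.

Suppose instead that all the $E_i$ hold. By (1) and the choice of $M$, we have $\max f_j-f_j(x_j^*)\le L/T$ for $j\in J$. Coordinates outside $J$ cost nothing, so each round of epoch $i$ costs at most $s(\epsilon_i+L/T)$. Since $n_i\epsilon_i\le2\rho\ln T$ and $K+1\le2+\log_2T$,

$$R_T(\mathcal A^F;\mathbb P)\le2sL+s\sum_{i=0}^Kn_i\epsilon_i\le2sL+2s\rho\,(2+\log_2T)\ln T.\qquad∎$$

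### 4.3. Proof of Theorem 1

Take $N(0,\tau^2)$ noise with $\tau^2=1/(2u_2)$. Its two-sided tail at $y$ is at most $e^{-u_2y^2}$, so Assumption 3 holds.

Fix an infinitely differentiable $\phi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and has maximum $1$. Put

$$k=\lceil2T^{1/(2\beta+1)}\rceil,\qquad\Delta=c_0k^{-\beta},\qquad g_q(x)=\Delta\,\phi(kx-q+1),\quad q=1,\dots,k.$$

The Hölder constant of $g_q$ is at most $\Delta k^\beta=c_0$ times that of $\phi$. When $\beta\ge1$, its Lipschitz constant is at most $\Delta k\le c_0$ times that of $\phi$. We can therefore choose $c_0\in(0,\tau/2]$, depending only on $\beta,L,u_2$, so that every $g_q$ lies in $\mathcal H(\beta,L)$.

Fix an algorithm. For $v\in\{1,\dots,k\}^s$, consider the instance with $f(x)=\sum_{j\le s}g_{v_j}(x^{(j)})$. Let $N_{j,q}$ count the rounds with $X_t^{(j)}\in(\frac{q-1}k,\frac qk)$. The regret on this instance is at least

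$$\Delta\sum_{j=1}^s\big(T-\mathbb E_vN_{j,v_j}\big).\tag{8}$$

Fix $j$ and all entries of $v$ other than $v_j$. Let $P_q$ be the law of the history when $f_j=g_q$, and $P_0$ its law when $f_j=0$. By the chain rule for relative entropy,

$$KL(P_0\|P_q)=\mathbb E_{P_0}\sum_{t=1}^T\frac{g_q(X_t^{(j)})^2}{2\tau^2}\le\frac{\Delta^2}{2\tau^2}\,\mathbb E_{P_0}N_{j,q}.$$

Pinsker's inequality bounds the total variation distance by $\sqrt{KL/2}$. Since $0\le N_{j,q}\le T$, it gives

$$\mathbb E_{P_q}N_{j,q}\le\mathbb E_{P_0}N_{j,q}+\frac{T\Delta}{2\tau}\sqrt{\mathbb E_{P_0}N_{j,q}}.$$

Average over $q$, using $\sum_qN_{j,q}\le T$ and the concavity of the square root. As $k\ge2$ and $\Delta\sqrt{T/k}\le c_0\le\tau/2$,

$$\frac1k\sum_{q=1}^k\mathbb E_{P_q}N_{j,q}\le\frac Tk+\frac{T\Delta}{2\tau}\sqrt{\frac Tk}\le\frac{3T}4.$$

The average of (8) over $v$ is therefore at least $s\Delta T/4$. Since $k\le3T^{1/(2\beta+1)}$, some instance has regret at least $c_03^{-\beta}s\rho/4$. ∎

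### 4.4. Proof of Proposition 1

The argument is the information count familiar from coin weighing (Erdős and Rényi (1963)). Peng and Yang (2026, Section 5.3) note the same obstruction for pure exploration.

Use the noise of Section 4.3. Draw $\theta$ uniformly from $\{-1,1\}^s$ and let

$$f(x)=L\sum_{j\le s}\theta_j\Big(x^{(j)}-\frac12\Big).$$

These instances lie in $\mathcal P$ for every $\beta$. Put $H_t=(X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t)$ and $\hat\theta_{t,j}=\mathbb E[\theta_j\mid H_t]$. The expected regret in round $t$ is at least $\frac L2\big(s-\sum_j\mathbb E|\hat\theta_{t,j}|\big)$.

Let $\Lambda=\ln(1+s^2L^2/\tau^2)$. We have $|f|\le sL$, and the normal law maximizes entropy for a given variance. Hence each reward adds at most $\Lambda/2$ to the mutual information $I(\theta;H_t)$. Pinsker's inequality and the independence of the $\theta_j$ give

$$\sum_j\mathbb E\hat\theta_{t,j}^2\le2\sum_jI(\theta_j;H_t)\le2I(\theta;H_t)\le(t-1)\Lambda.$$

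By the Cauchy–Schwarz inequality, $\sum_j\mathbb E|\hat\theta_{t,j}|\le s/2$ whenever $t-1\le s/(4\Lambda)$. There are at least $\min\{T,s/(4\Lambda)\}$ such rounds, and each costs at least $sL/4$. Finally, $\Lambda$ is at most $\ln(2s)$ times a constant depending only on $L$ and $u_2$. ∎
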